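\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem*{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\fL}{\mathfrak{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}

\title{On Invariants of Training in Linear Networks with Layer Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

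\begin{abstract}
We determine the invariants of training for deep linear networks whose layers are constrained to arbitrary linear subspaces, such as convolutional, Toeplitz or sparse layers. We assume only that the hidden layers have a common width $k$ and that each subspace contains a matrix of rank $k$. We prove that every quantity conserved by gradient flow on all datasets is, near almost every point, a function of explicit quadratic forms, which are found by solving a linear system. These forms are also complete globally. From almost every initialization, training on finite sequences of datasets reaches the entire connected component of their level set, apart from a subset of codimension at least two. For zero-padded convolutional networks with one channel, this leaves the differences of the squared filter norms as the only invariants, at every depth. We then classify the layer structures for which training enforces \emph{alignment}. Among structures that contain the identity and are closed under transposition, they are exactly the direct sums of real, complex or quaternionic fully connected layers and layers whose singular subspaces do not depend on the weights.
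\end{abstract}

\section{Introduction}

An overparameterized network can represent one function by many different weights, and training selects among them. Much of what is known about this selection comes from \emph{invariants of training}. In a fully connected linear network $W_d\cdots W_1$, gradient flow conserves the matrices $W_iW_i^T-W_{i+1}^TW_{i+1}$ \cite{ACH,DHL}. Once the weights are large compared to their initial values, these conservation laws force the singular vectors of adjacent layers to match. This is the mechanism behind the alignment theorem of Ji and Telgarsky \cite{JT}.

Radhakrishnan, Nichani, Bernstein and Uhler \cite{RNBU} asked whether alignment persists when each layer is restricted to a linear subspace, which they call a \emph{layer structure}. They gave a dimension count against alignment for small subspaces, observed its failure for convolutional and Toeplitz layers, and concluded that other approaches may be needed. This leaves two questions. Is there some other invariant that takes the place of alignment? And for which layer structures does training produce alignment?

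There is ample room for such invariants. A network of $d$ zero-padded $3\times3$ convolutions on $k$ pixels has $9d$ parameters, while at any point the gradients of all losses together span at most $k^2$ directions. At large depth, almost all directions in parameter space are invisible to the loss, and each of them could carry a conservation law.

In this work, we answer both questions for gradient flow. Our main contributions are the following.
\begin{enumerate}
\item We find all conservation laws, at every depth, for arbitrary layer structures of full rank and common hidden width (Theorem~\ref{thm:laws}). The structure may change from layer to layer and may be parameterized in any basis.
\item We prove that, up to connected components, these laws determine which networks training can reach from almost every initialization (Theorem~\ref{thm:reach}). This also excludes invariants such as conserved inequalities.
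\item We list the laws for zero-padded convolutional, Toeplitz and sparse layers (Propositions~\ref{prop:conv} and~\ref{prop:sparse}). We show that without the rank assumption there can be arbitrarily many further laws of higher degree (Proposition~\ref{prop:exotic}).
\item We classify the structures, containing the identity and closed under transposition, for which training enforces alignment (Theorem~\ref{thm:align}).
\end{enumerate}

\section{Related Work}

Alignment was established in \cite{JT} for fully connected networks with one output. The authors of \cite{RNBU} extended the definition to several outputs and characterized the datasets on which gradient descent can keep the singular vectors fixed. Their result on constrained layers concerns generic data and subspaces of dimension less than $k-1$, so their Toeplitz experiment lies outside its range. They fix a dataset and ask for one good initialization. We instead ask what holds for all datasets and almost all initializations, and we place no restriction on the dimension of the subspaces.

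Balancedness is due to \cite{ACH,DHL}, and \cite{DHL} also showed that differences of squared norms are conserved in convolutional networks. The principle that self-adjoint symmetries yield quadratic conservation laws appears in \cite{Kunin,Zhao}. Proposition~\ref{prop:noether} below is an instance of it. Our subject is the converse.

The question of completeness was formulated by Marcotte, Gribonval and Peyr\'e \cite{MGP}, who reduced it to computing the rank of the Lie algebra generated by the gradient fields. We use this reduction. They settled fully connected linear networks with two layers, and later treated shallow convolutional and attention blocks \cite{MGP2}. Fully connected linear networks of arbitrary depth were recently settled in \cite{Lost}, including hidden widths that we do not cover. Laws of nonlinear networks are classified in \cite{Beyond}. Nguyen and Mont\'ufar \cite{NM} bound the number of laws by the number of directions that leave the function unchanged. In the convolutional example above there are at least $9d-k^2$ such directions, whereas we show that there are exactly $d-1$ laws. Sets of parameters reachable under varying losses were studied with tools from control theory in \cite{LWLA}. To our knowledge, neither the laws nor the reachable sets were known for general layer structures.

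\section{Definition of Invariants Under Layer Structure}

We consider networks $f(x)=W_d\cdots W_1x$ of depth $d\geq2$. Following \cite{RNBU}, layer $W_i$ lies in a linear subspace $\cS_i\subset\R^{k_i\times k_{i-1}}$, and training acts on its coefficients in a fixed basis of $\cS_i$. We allow any basis, and give $\cS_i$ the inner product that makes this basis orthonormal. Gradients on $\Theta=\cS_1\times\cdots\times\cS_d$ are taken with respect to these inner products. We write $\theta=(W_1,\dots,W_d)$.

\begin{assumption}\label{ass}
The hidden widths satisfy $k_1=\cdots=k_{d-1}=k$, and each $\cS_i$ contains a matrix of rank $k$.
\end{assumption}

For example, this holds for all square layer structures that contain the identity. Let $\Theta^\circ$ be the set of networks whose layers all have rank $k$. Its complement is a proper algebraic subset of $\Theta$.

\emph{Training} on a dataset $(X,Y)$ of $n$ samples means running the gradient flow of $\frac1{2n}\|Y-W_d\cdots W_1X\|_F^2$ for a finite time.

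\begin{definition}
A continuous function on an open set $U\subset\Theta$ is a \textbf{conservation law} if it is constant on every training trajectory contained in $U$, for every dataset. The \textbf{reachable set} $R(\theta)$ consists of the networks obtained from $\theta$ by training on finitely many datasets in succession.
\end{definition}

We next define the candidates for a complete list of laws. Given matrices $M_1,\dots,M_{d-1}\in\R^{k\times k}$, set $M_0=0$, $M_d=0$ and
\[
D_i^M(W)=M_iW-WM_{i-1}.
\]

\begin{definition}
Let $\fs$ be the space of all $M=(M_1,\dots,M_{d-1})$ such that, for every $1\le i\le d$, the map $D_i^M$ sends $\cS_i$ to itself and is self-adjoint on $\cS_i$. The \textbf{charge} of $M\in\fs$ is
\[
q_M(\theta)=\frac12\sum_{i=1}^d\ip{W_i}{D_i^MW_i}.
\]
We collect the charges of a basis of $\fs$ into a map $q:\Theta\to\R^{\dim\fs}$.
\end{definition}

The conditions defining $\fs$ are linear in $M$. For fully connected layers they say that each $M_i$ is symmetric, and the charges give the entries of $W_iW_i^T-W_{i+1}^TW_{i+1}$.

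\begin{prop}\label{prop:noether}
Every charge is a conservation law, and $q$ is a submersion on $\Theta^\circ$.
\end{prop}
\begin{proof}
By self-adjointness, $\nabla q_M=(D_i^MW_i)_i$. The derivative of $W_d\cdots W_1$ in this direction telescopes to zero, so $\nabla q_M$ is orthogonal to the gradient of every loss. If $\nabla q_M(\theta)=0$ with $\theta\in\Theta^\circ$, then $M_iW_i=W_iM_{i-1}$ for all $i$, and $M_i=0$ by induction.
\end{proof}

\noindent\textbf{Remarks.} A continuous quantity conserved by gradient descent for all datasets and all small learning rates is a conservation law, so our results constrain such quantities as well. They also apply to a single generic dataset with $n\geq k_0k_d$ samples, if training may use any one sample at a time. Indeed, the matrices $x^{(s)}(y^{(s)}-f(x^{(s)}))^T$ then span $\R^{k_0\times k_d}$ at $\theta=0$, and hence at almost every $\theta$. A $C^1$ function conserved on each sample is therefore a conservation law.

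\section{Invariants Under General Layer Structure}

In this section, we first show that the charges are complete, both locally and globally. We then compute them for common architectures and discuss the role of Assumption~\ref{ass}.

\subsection{Characterization of the Invariants}

\begin{theorem}\label{thm:laws}
Under Assumption~\ref{ass}, there is a proper algebraic subset of $\Theta$ outside of which every conservation law is locally a function of $q$. In particular, the number of independent conservation laws is $\dim\fs$.
\end{theorem}

Appendices~\ref{app:outline}--\ref{app:laws} contain the proof, which we summarize here.

\begin{proof}[Proof Sketch]
It suffices to treat analytic laws $h$. The gradient of $h$ has the form $(M_iW_i-W_iM_{i-1})_i$ for matrices $M_i$ that depend on $\theta$. We verify the conditions defining $\fs$ one layer at a time.

To treat layer $j$, we work near the slice $W_j=0$. Training crosses this slice in every direction, so no law is lost by working there. On the slice, $D_j^M$ is a block of the Hessian of $h$, and is therefore self-adjoint. The difficulty is to retain this off the slice. We replace the earlier layers by their contribution to the charges and expand $h$ in powers of $W_j$. A rigidity lemma for a single layer then shows, degree by degree, that each term is invariant under a compact group determined by $\cS_j$, and that this invariance forces self-adjointness at the next degree.
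\end{proof}

Theorem~\ref{thm:laws} is local, and by itself it allows barriers that training cannot cross inside a level set of $q$. The next result shows that almost no level set has any.

\begin{theorem}\label{thm:reach}
Under Assumption~\ref{ass}, the following holds for almost every $\theta\in\Theta$. The connected component $C$ of $\theta$ in the level set $q^{-1}(q(\theta))$ is a smooth manifold, and $R(\theta)$ equals $C$ with a closed semialgebraic subset of codimension at least two removed.
\end{theorem}

\begin{proof}[Proof Sketch]
A barrier lies in an invariant hypersurface $P=0$. Along the gradient of any entry of $W_d\cdots W_1$, the derivative of $P$ equals $cP$ for a polynomial $c$ of degree at most $d-2$. Changing the sign of one layer shows that $c$ is odd in each of the $d$ layers, so $c=0$. Hence $P$ is a conservation law, and by Theorem~\ref{thm:laws} it is constant on $C$. The details are in Appendix~\ref{app:reach}.
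\end{proof}

Thus a closed set of networks that training never leaves contains the whole component $C$ through almost every one of its points.

\subsection{Classes of Layer Structures}

The statements in this subsection are proved in Appendix~\ref{app:examples}.

\medskip
\noindent\textbf{Convolutional and Toeplitz Layers.} Consider images on the grid $\Omega=\{1,\dots,p\}^m$ with $p\geq2$. Let $E_v$ be the shift by $v$ with zero padding, so that $(E_v)_{u',u}=1$ if $u'-u=v$ and all other entries vanish. Fix a filter support $F\subset\{1-p,\dots,p-1\}^m$ that contains $0$ and $\pm e_1,\dots,\pm e_m$. A convolutional layer is $W_i=\sum_{v\in F}C_{i,v}\otimes E_v$, where the entries of $C_{i,v}\in\R^{c_i\times c_{i-1}}$ are trained. Toeplitz layers are the case of one channel, $m=1$ and full support.

\begin{prop}\label{prop:conv}
Suppose that all hidden layers have $c$ channels and that $c_0,c_d\geq c$. Then Assumption~\ref{ass} holds, and the charges are spanned by the entries of the $c\times c$ matrices
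\[
\sum_{v\in F}C_{i,v}C_{i,v}^T-\sum_{v\in F}C_{i+1,v}^TC_{i+1,v},\qquad 1\le i\le d-1.
\]
\end{prop}

None of these laws involves the spatial singular vectors. For the single-channel networks of \cite{RNBU}, we obtain the following.

\begin{corollary}\label{cor:conv}
Consider a single-channel zero-padded convolutional network, or a Toeplitz network, of any depth. For almost every $\theta$, the set $R(\theta)$ is open and dense among the networks that have the same differences $\|W_i\|^2-\|W_{i+1}\|^2$ as $\theta$.
\end{corollary}

\noindent\textbf{Sparse Layers.} Let $\cS_i$ consist of the matrices supported on a fixed mask, with the entries as parameters. Call two units of a hidden layer \emph{twins} if they have the same incoming neighbors and the same outgoing neighbors. Each unit is its own twin.

\begin{prop}\label{prop:sparse}
For sparse layers satisfying Assumption~\ref{ass}, the charges are spanned by the entries $(W_iW_i^T-W_{i+1}^TW_{i+1})_{uv}$ for which $u$ and $v$ are twins.
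\end{prop}

\noindent\textbf{Mixed Layers.} A charge can involve all layers at once. Let $W_1$ and $W_d$ be diagonal, and let the other layers be single-channel convolutions with $m=1$. The position matrix $N=\operatorname{diag}(1,\dots,p)$ satisfies $NE_v-E_vN=vE_v$. Taking $M_1=\cdots=M_{d-1}=N$ gives the law
\[
\sum_{u=1}^p u\left((W_1)_{uu}^2-(W_d)_{uu}^2\right)+\sum_{i=2}^{d-1}\sum_{v\in F}v\,C_{i,v}^2 .
\]

\subsection{The Rank Assumption}

One might expect quadratic laws to be complete for every linear network. This is false, so Assumption~\ref{ass} cannot simply be dropped. We prove the following in Appendix~\ref{app:exotic}.

\begin{prop}\label{prop:exotic}
For every $m\geq2$, there is a two-layer network with layer structure whose conserved quadratic forms span a space of dimension two, but which has at least $2m$ independent polynomial conservation laws.
\end{prop}

\section{Alignment in the Limit of Training}

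As in \cite{RNBU}, a square network is \emph{aligned} if $W_i=U_i\Sigma_iU_{i-1}^T$ for orthogonal matrices $U_0,\dots,U_d$ and diagonal matrices $\Sigma_i$. Alignment is expected in two limits: when the weights diverge, as in \cite{JT}, and when the initialization tends to zero, as in \cite[Section 4.4]{RNBU}. Rescaling the targets and time shows that $R(\varepsilon\theta)=\varepsilon R(\theta)$ for $\varepsilon>0$, so one definition covers both.

\begin{definition}
A \textbf{limit network} of $\theta$ is a limit of a sequence $\varepsilon_n\theta_n$ with $\theta_n\in R(\theta)$ and $\varepsilon_n\downarrow0$.
\end{definition}

Some layers are aligned for a trivial reason. We say that a space of square matrices has \emph{fixed singular subspaces} if the space on which it acts is an orthogonal sum of invariant subspaces, on each of which every member is a scalar multiple of an orthogonal matrix.

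\begin{theorem}\label{thm:align}
Let $d\geq2$, and let all layers have the structure $\cS\subset\R^{k\times k}$, with the Frobenius inner product. Suppose that $I\in\cS$ and $\cS^T=\cS$. The following are equivalent.
\begin{enumerate}
\item[(a)] For almost every $\theta$, all limit networks of $\theta$ are aligned.
\item[(b)] Every network with $q=0$ is aligned, and hence stays aligned under training on any dataset.
\item[(c)] There is an orthogonal decomposition $\R^k=V_1\oplus V_0$, in which either summand may be zero, such that $\cS=\cS^{(1)}\oplus\cS^{(0)}$ is block diagonal, $\cS^{(1)}$ is closed under multiplication, and $\cS^{(0)}$ has fixed singular subspaces.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:align}. By the structure theorem recalled in Appendix~\ref{app:outline}, $\cS^{(1)}$ is a direct sum of fully connected layers over $\R$, $\mathbb C$ or $\mathbb H$, each possibly acting on several copies of its input. Within this class, fully connected layers are therefore the only source of alignment that is not already built into the architecture.

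\begin{example}
Equivariant layers with unrestricted filters form an algebra, so they align. Single-channel circular convolutions align because their singular subspaces are Fourier modes.

Circular convolutions with $c\geq2$ channels and $3\times3$ filters on larger images fail (a). The nilpotent channel maps $e_ue_v^T\otimes I$, $u\neq v$, must vanish on $V_0$, which forces $V_0=0$, and the layers are not closed under multiplication.

For single-channel zero-padded and Toeplitz networks, Corollary~\ref{cor:conv} shows that every network with layers of equal norm is a limit network. With $E=E_{e_1}$, taking $W_1$ and $W_2$ proportional to $I+E$ and $E$ gives one that is not aligned, since $W_1W_1^T$ and $W_2^TW_2$ do not commute.
\end{example}

\section{Discussion}

We showed that, under a rank assumption, the invariants of training of a linear network can be read off from a linear system attached to its layer structures. For zero-padded convolutions, no hidden invariant replaces alignment. An account of their implicit regularization that goes beyond the balance of channels must therefore use the particular data or a special initialization.

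Our results have three limits. They concern gradient flow. They describe what holds for all datasets, so a structure that fails Theorem~\ref{thm:align} may still align on a given dataset. Finally, they do not cover hidden layers of unequal widths, or hidden layers wider than the input or output. Proposition~\ref{prop:exotic} shows that a classification for all widths would have to include laws that are not quadratic.

\clearpage
\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Outline and Preliminaries}\label{app:outline}

Appendix~\ref{app:layer} proves the rigidity lemma for one layer. Appendix~\ref{app:laws} uses it to prove Theorem~\ref{thm:laws}, from which Appendix~\ref{app:reach} deduces Theorem~\ref{thm:reach}. The remaining appendices treat the examples and Theorem~\ref{thm:align}.

We use the following standard results. For the first three, see \cite[Chapters 2 and 3]{Jurdjevic}. For the last, see \cite{Goodearl}.
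\begin{itemize}
\item \emph{Hermann--Nagano.} A Lie algebra $\fL$ of analytic vector fields partitions the underlying space into connected immersed submanifolds, called leaves, with tangent spaces $\fL(\theta)=\{V(\theta):V\in\fL\}$.
\item \emph{Chow--Rashevskii.} Suppose that a family of vector fields and their iterated brackets span every tangent space of a connected manifold. Then any two points are joined by finitely many trajectories of the family, run forward or backward.
\item \emph{Krener.} Under the same spanning condition, the set reached from any point by forward trajectories has nonempty interior.
\item \emph{Structure theorem.} Let $\cB$ be a unital algebra of operators on a Euclidean space, closed under adjoints. Then the space is isometric to $\bigoplus_\alpha\F_\alpha^{n_\alpha\times m_\alpha}$ with $\F_\alpha\in\{\R,\mathbb C,\mathbb H\}$, in such a way that $\cB=\bigoplus_\alpha\F_\alpha^{n_\alpha\times n_\alpha}$ acts on the left and its commutant $\cC=\bigoplus_\alpha\F_\alpha^{m_\alpha\times m_\alpha}$ acts on the right. The commutant of $\cC$ is $\cB$.
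\end{itemize}

Write $A_i=W_d\cdots W_{i+1}$ and $B_i=W_i\cdots W_1$, with $A_d=I$ and $B_0=I$. Define the surjective linear map $\pi_i:\R^{k_{i-1}\times k_i}\to\cS_i$ by $\ip{\pi_iH}{Z}=\Tr(HZ)$ for $Z\in\cS_i$. For $G\in\R^{k_0\times k_d}$, let $T_G(\theta)=\Tr(GB_d)$ and $V_G=\nabla T_G$. Then
\begin{equation}\label{eq:field}
(V_G)_i=\pi_iH_i,\qquad H_i=B_{i-1}GA_i .
\end{equation}
The gradient of any loss is a combination of the $V_G$ with polynomial coefficients. Conversely, training on $X=I$ and $Y=sG^T$ with $s>0$ follows, after rescaling time, the field
\begin{equation}\label{eq:approx}
V_G-\tfrac1{2s}\nabla\|B_d\|_F^2 .
\end{equation}
Letting $s\to\infty$, every compact trajectory of $V_G$ is a uniform limit of training trajectories. This includes backward trajectories, since $V_{-G}=-V_G$.

Let $\fL$ be the Lie algebra generated by the $V_G$, and let $\cZ$ be the set on which $\dim\fL(\theta)$ is below its maximum. It is a proper algebraic subset of $\Theta$ and a union of leaves. Both $\cZ$ and its complement are therefore preserved by the flows of the $V_G$ and by training.

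\begin{lemma}\label{lem:gauge}
Let $\theta\in\Theta^\circ$, and let $\eta\in\Theta$ be orthogonal to every $V_G(\theta)$. Then $\eta_i=M_iW_i-W_iM_{i-1}$ for unique matrices $M_i$ with $M_0=0$ and $M_d=0$. If a dot denotes the derivative along $\eta$, then $\dot B_i=M_iB_i$ and $\dot A_i=-A_iM_i$. In particular,
\begin{equation}\label{eq:M}
M_i=\dot B_iB_i^+=-A_i^+\dot A_i\qquad(1\le i\le d-1),
\end{equation}
where $+$ denotes the pseudoinverse.
\end{lemma}
\begin{proof}
The hypothesis says that $\dot A_iB_i+A_i\dot B_i=0$. For $1\le i\le d-1$, the matrix $A_i$ is injective and $B_i$ is surjective. Setting $M_i=-A_i^+\dot A_i$ gives $\dot B_i=M_iB_i$, and then $\dot A_i=-A_iM_i$. Differentiating $B_i=W_iB_{i-1}$ and cancelling the surjective factor $B_{i-1}$ gives the formula for $\eta_i$, for all $1\le i\le d$. Uniqueness follows as in Proposition~\ref{prop:noether}.
\end{proof}

\subsection{A Rigidity Lemma for One Layer}\label{app:layer}

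Let $\cS\subset\R^{k\times k'}$ be a subspace with an inner product, and suppose that it contains a matrix of rank $k$. Let
\[
\cA=\{N\in\R^{k\times k}:N\cS\subset\cS\}.
\]
If $w\in\cS$ has rank $k$, then
\begin{equation}\label{eq:sep}
Nw=0\quad\Longrightarrow\quad N=0 .
\end{equation}
We may thus regard $\cA$ as an algebra of operators on $\cS$. Write $*$ for the adjoint on $\cS$. Let $\cB=\cA\cap\cA^*$, and let $\cJ\subset\cB$ be the space of self-adjoint elements of $\cA$. Let $\cC$ be the commutant of $\cB$ among all operators on $\cS$, and let $K$ be the group of orthogonal elements of $\cC$.

\begin{lemma}\label{lem:rigid}
Let $N:\cS\to\R^{k\times k}$ and $g:\cS\to\R$ be homogeneous polynomial maps of degrees $r\geq0$ and $r+2$. Suppose that $\nabla g(w)=N(w)w$ and $N(\kappa w)=N(w)$ for all $w\in\cS$ and $\kappa\in K$. Then $N$ takes values in $\cJ$, and $g$ is $K$-invariant.
\end{lemma}

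\begin{proof}
Identify $\cS$ with $\bigoplus_\alpha\F_\alpha^{n_\alpha\times m_\alpha}$ by the structure theorem. Then $K$ is the product of the unitary groups of the spaces $\F_\alpha^{m_\alpha}$. Recall that a unitary group spans its full matrix algebra over $\R$. Fix $w=(w_\alpha)\in\cS$ of rank $k$, and abbreviate $N=N(w)$.

\emph{Step 1: $N\in\cA$.} By \eqref{eq:sep}, no nonzero element of $\cB$ annihilates $w$. Hence each $w_\alpha$ has linearly independent rows, $n_\alpha\le m_\alpha$, and $\cC w=\cS$. It follows that the orbit $Kw$ spans $\cS$. Since $N(\kappa w)\,\kappa w=\nabla g(\kappa w)\in\cS$ and $N(\kappa w)=N$, we get $N\cS\subset\cS$.

\emph{Step 2: the operator $\Gamma=N^*-(r+1)N$ satisfies $\Gamma w'\in\cJ w'$ for every $w'\in Kw$.} Let $\omega\in\cC$ be skew-adjoint. The map $N(\cdot)$ is constant along the curve $e^{t\omega}w'$, so $\nabla^2g(w')\,\omega w'=N\omega w'$. By homogeneity, $\nabla^2g(w')\,w'=(r+1)Nw'$. Symmetry of the Hessian gives $\ip{\omega w'}{\zeta}=0$, where $\zeta=\Gamma w'$. Taking $\omega=c_1^*c_2-c_2^*c_1$ with $c_1,c_2\in\cC$, we obtain
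\[
\ip{c_2w'}{c_1\zeta}=\ip{c_1w'}{c_2\zeta}.
\]
Since $\cC w'=\cS$, this identity shows that $J(cw')=c\zeta$ is a well-defined self-adjoint operator on $\cS$. It commutes with $\cC$, so $J\in\cJ$, and $\zeta=Jw'$.

\emph{Step 3: blocks with $n_\alpha<m_\alpha$.} Let $e\in\cB$ be the central projection onto the blocks with $n_\alpha=m_\alpha$. We show that $(1-e)\Gamma e=0$ and $(1-e)\Gamma\in\cB$.

For a tuple $U=(U_\alpha)$ of subspaces $U_\alpha\subset\F_\alpha^{m_\alpha}$, let $\cS(U)$ consist of the elements whose rows in block $\alpha$ lie in $U_\alpha$. This space is preserved by $\cB$. If $\dim U_\alpha=n_\alpha$ for all $\alpha$, then some point of $Kw$ has row spaces $U$, and its images under the unitary groups of the $U_\alpha$ span $\cS(U)$. These images lie in $Kw$, so by Step 2, $\Gamma$ preserves $\cS(U)$.

When $n_\alpha<m_\alpha$, the zero subspace and every line in $\F_\alpha^{m_\alpha}$ are intersections of subspaces of dimension $n_\alpha$. Hence $\Gamma$ preserves $e\cS$. It also preserves $e\cS\oplus\cS_\ell$, where $\ell$ is any line in such a block and $\cS_\ell$ consists of the matrices of that block with rows in $\ell$. Thus $(1-e)\Gamma$ vanishes on $e\cS$ and preserves every $\cS_\ell$. It therefore preserves every $\cS(U)$, and so commutes with every orthogonal projection in $\cC$. These projections generate $(1-e)\cC$ as a real algebra, because $m_\alpha\geq2$ in its blocks. The products of $(1-e)\Gamma$ with elements of $e\cC$ vanish in either order. So $(1-e)\Gamma$ commutes with $\cC$ and lies in $\cB$.

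\emph{Step 4: conclusion.} In the blocks with $n_\alpha=m_\alpha$, the matrix $w_\alpha$ is invertible. Hence $eNw=bw$ for some $b\in e\cB$, and $eN=b$ by \eqref{eq:sep}. In particular $eN(1-e)=0$, and so $(1-e)N^*e=0$. Together with $(1-e)\Gamma e=0$, this gives $(1-e)Ne=0$. Thus $N$ commutes with $e$, and
\[
N^*=eN^*+(1-e)N^*=b^*+(1-e)\Gamma+(r+1)(1-e)N\in\cA .
\]
It follows that $N$ and $\Gamma$ lie in $\cB$. By Step 2 and \eqref{eq:sep}, $\Gamma\in\cJ$. Then $0=\Gamma-\Gamma^*=(r+2)(N^*-N)$, so $N\in\cJ$.

Matrices of rank $k$ are dense in $\cS$, so $N(w)\in\cJ$ for every $w$. Finally, Euler's identity gives $(r+2)g(w)=\ip{N(w)w}{w}$, which is $K$-invariant because $K$ commutes with $\cJ$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:laws}}\label{app:laws}

\begin{lemma}\label{lem:rank}
For every $\theta\in\Theta^\circ\setminus\cZ$, we have $\fL(\theta)=\ker dq(\theta)$.
\end{lemma}

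\begin{proof}
The charges are annihilated by every $V_G$, and hence by $\fL$. It remains to show that each $\eta\in\fL(\theta)^\perp$ equals $\nabla q_M(\theta)$ for some $M\in\fs$.

Let $\fs_j$ be the space of tuples $(M_1,\dots,M_j)$ for which $D_i^M$ is a self-adjoint operator on $\cS_i$ for all $i\le j$. For $j=d$ we require $M_d=0$, so that $\fs_d=\fs$. We prove the following by induction on $j$.
\begin{quote}
$(*)_j$ \ For all $\theta\in\Theta^\circ\setminus\cZ$ and $\eta\in\fL(\theta)^\perp$, the matrices of Lemma~\ref{lem:gauge} satisfy $(M_1,\dots,M_j)\in\fs_j$.
\end{quote}
The orthogonal projection onto $\fL(\theta)^\perp$ is a rational function of $\theta$ that is continuous off $\cZ$. Formula \eqref{eq:M} is linear in $\eta$, and rational and continuous in $\theta\in\Theta^\circ$. Hence $(*)_j$ is an identity between rational functions, and it suffices to prove it on some nonempty open set. The case $j=0$ is empty. Let $1\le j\le d$, and assume $(*)_{j-1}$.

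\emph{Step 1: choice of a base point.} Let $\Pi$ be the set of networks with $W_j=0$ whose other layers have rank $k$. At a point of $\Pi$, only the $j$th component of \eqref{eq:field} can be nonzero, and $H_j$ ranges over all matrices as $G$ varies. The vectors $V_G$ therefore span $\cS_j$, which is complementary to the tangent space of $\Pi$. So the time-one flow $(\theta,G)\mapsto\exp(V_G)\theta$, restricted to $\theta\in\Pi$, is a submersion at $G=0$. Since $\cZ$ is invariant and has empty interior, there is a point $\theta^*\in\Pi\setminus\cZ$. Moreover, every point near $\theta^*$ is joined to $\Pi$ by a short trajectory of some $V_G$.

By the Frobenius theorem, $\fL^\perp$ is spanned near $\theta^*$ by the gradients of finitely many analytic functions annihilated by $\fL$. Let $h$ be one of them, and take $\eta=\nabla h$. Define $M_i(\theta)$ by the first formula in \eqref{eq:M} if $i<j$, and by the second if $i\geq j$. These formulas do not invert $W_j$, so the $M_i$ are analytic near $\theta^*$. By Lemma~\ref{lem:gauge}, the induction hypothesis and continuity,
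\begin{equation}\label{eq:gradh}
\nabla_ih=M_iW_i-W_iM_{i-1}\quad\text{for all }i,\qquad M_{<j}:=(M_1,\dots,M_{j-1})\in\fs_{j-1},
\end{equation}
on a neighborhood of $\theta^*$.

\emph{Step 2: on $\Pi$, we have $(M_1,\dots,M_j)\in\fs_j$.} Differentiating \eqref{eq:gradh} in $W_j$ at $W_j=0$ shows that $D_j^M$ is the Hessian of $h$ in the variable $W_j$. It is therefore a self-adjoint operator on $\cS_j$.

\emph{Step 3: $M_{<j}$ is constant along the trajectories of every $V_G$.} Taking the gradient of $\ip{\nabla h}{\nabla T_G}=0$ gives $\nabla^2h\,V_G=-\nabla^2T_G\,\nabla h$. By Lemma~\ref{lem:gauge}, the derivative of $H_i$ along $\nabla h$ is $M_{i-1}H_i-H_iM_i$. Writing a prime for the derivative along $V_G$, the $i$th component of the identity reads
\[
M_i'W_i-W_iM_{i-1}'+D_i^M(\pi_iH_i)=\pi_i(H_iM_i-M_{i-1}H_i).
\]
Let $i<j$ and $Z\in\cS_i$. Since $D_i^M$ is a self-adjoint operator on $\cS_i$,
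\[
\ip{\pi_i(H_iM_i-M_{i-1}H_i)}{Z}=\Tr(H_i\,D_i^MZ)=\ip{\pi_iH_i}{D_i^MZ}=\ip{D_i^M(\pi_iH_i)}{Z}.
\]
Hence $M_i'W_i=W_iM_{i-1}'$. As $M_0=0$ and $W_i$ is surjective, $M_i'=0$ for all $i<j$.

Let $\mathfrak t$ be the image of $\fs_j$ under the map that forgets $M_j$. By Steps 1--3, $M_{<j}(\theta)\in\mathfrak t$ for all $\theta$ near $\theta^*$. If $j=d$, then $M_d=0$, and this proves $(*)_d$. From now on, let $j<d$.

\emph{Step 4: elimination of the earlier layers.} Choose elements $M^\beta\in\fs_j$ whose images form a basis of $\mathfrak t$, and write $M_{<j}(\theta)=\sum_\beta c_\beta(\theta)M^\beta_{<j}$. Put $w=W_j$, $a=(W_{j+1},\dots,W_d)$, and
\[
\nu_\beta=\frac12\sum_{i\le j}\ip{W_i}{D_i^{M^\beta}W_i},\qquad N=M_j-\sum_\beta c_\beta M_j^\beta .
\]
Then \eqref{eq:gradh} shows that $Nw\in\cS_j$ and
\begin{equation}\label{eq:dh}
dh=\sum_\beta c_\beta\,d\nu_\beta+\ip{Nw}{dw}+\ip{\nabla_ah}{da}.
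\end{equation}
As in Proposition~\ref{prop:noether}, the gradients of the $\nu_\beta$ in the variables $W_1,\dots,W_{j-1}$ are linearly independent at $\theta^*$. Hence $(\nu,w,a)$ extends to a system of analytic coordinates. By \eqref{eq:dh}, $h$ does not depend on the remaining coordinates. Thus $h=\Phi(y,w)$ with $y=(\nu,a)$, and
\[
\partial_{\nu_\beta}\Phi=c_\beta,\qquad\nabla_a\Phi=\nabla_ah,\qquad\nabla_w\Phi=Nw .
\]
The matrix $M_j=-A_j^+\dot A_j$ is linear in $\nabla_ah$, with coefficients that depend only on $a$. Consequently,
\begin{equation}\label{eq:pde}
\nabla_w\Phi=Nw,\qquad N=\Lambda(a)\nabla_y\Phi,
\end{equation}
for a linear map $\Lambda(a)$ into $\R^{k\times k}$ that does not depend on $w$.

\emph{Step 5: expansion in layer $j$.} Let $K$ and $\cJ$ be as in Appendix~\ref{app:layer} for $\cS=\cS_j$. Expand $\Phi=\sum_r\Phi_r$ and $N=\sum_rN_r$ into terms that are homogeneous of degree $r$ in $w$. By \eqref{eq:pde},
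\[
\Phi_1=0,\qquad N_r=\Lambda(a)\nabla_y\Phi_r,\qquad\nabla_w\Phi_{r+2}=N_rw .
\]
The terms $\Phi_0$ and $\Phi_1$ are $K$-invariant in $w$. If $\Phi_r$ is $K$-invariant for every $y$, then so is $N_r$. Lemma~\ref{lem:rigid}, applied for each fixed $y$, then shows that $N_r$ takes values in $\cJ$ and that $\Phi_{r+2}$ is $K$-invariant. By induction, $N$ takes values in $\cJ$. This means that $(0,\dots,0,N)\in\fs_j$, and so
\[
(M_1,\dots,M_j)=\sum_\beta c_\beta M^\beta+(0,\dots,0,N)\in\fs_j .
\]
This proves $(*)_j$ near $\theta^*$, and hence everywhere. The statement $(*)_d$ gives the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:laws}]
Let $h$ be a conservation law on $U$. By \eqref{eq:approx} and continuity, $h$ is constant on the trajectories of the $V_G$ in $U$. Each point of $(U\cap\Theta^\circ)\setminus\cZ$ has a neighborhood in this set on which $q$ is a submersion with connected fibers. By Lemma~\ref{lem:rank} and the Chow--Rashevskii theorem, $h$ is constant on each of these fibers.
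\end{proof}

\subsection{Proof of Theorem \ref{thm:reach}}\label{app:reach}

We use basic facts about the dimension of real algebraic and semialgebraic sets \cite{BCR}.

\emph{Step 1: hypersurfaces in $\cZ$.} The ideal of an irreducible component of $\cZ$ of codimension one is a prime ideal of height one. It is therefore generated by an irreducible polynomial $p$. Let $P$ be the product of these polynomials, with $P=1$ if there are none. Then $\cZ=\{P=0\}\cup\cZ'$, where $\cZ'$ is algebraic of codimension at least two.

The points of $\{p=0\}$ that lie on no other component of $\cZ$ are Zariski dense in $\{p=0\}$. Since $\cZ$ is invariant, a trajectory of $V_G$ through such a point stays in $\{p=0\}$ for a short time, so $V_Gp$ vanishes there. Hence $p$ divides $V_Gp$, and
\[
\ip{\nabla T_G}{\nabla P}=c_GP
\]
for a polynomial $c_G$. As $T_G$ has degree $d$, the degree of $c_G$ is at most $d-2$.

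Let $\sigma_i$ be the isometry of $\Theta$ that changes the sign of $W_i$. Since $T_G\circ\sigma_i=-T_G$, it preserves $\fL$ and $\cZ$, and so $P\circ\sigma_i=\pm P$. It follows that $c_G\circ\sigma_i=-c_G$ for each $i$. Every monomial of $c_G$ thus has odd degree in each layer, and total degree at least $d$. Hence $c_G=0$, and $\fL$ annihilates $P$.

By Lemma~\ref{lem:rank}, $dP$ vanishes on $\ker dq$ on a dense set, and by continuity at every regular point of $q$. So $P$ is constant on each connected component of each regular level set of $q$.

\emph{Step 2: typical level sets.} By Sard's theorem and the dimension formula for semialgebraic maps, almost every $c\in\R^{\dim\fs}$ is a regular value of $q$ for which $\cZ'\cap q^{-1}(c)$ is empty or has codimension at least two in $q^{-1}(c)$. Since $q$ is a submersion almost everywhere, almost every $\theta$ lies outside $\cZ$ and has such a value $q(\theta)$. Fix such a $\theta$, with component $C$.

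By Step 1, $P$ does not vanish on $C$. Thus $C\cap\cZ=C\cap\cZ'$ has codimension at least two, and $O=C\setminus\cZ$ is connected. At each point of $O$, the space $\fL$ is contained in the tangent space of $O$, and by Lemma~\ref{lem:rank} it has the same dimension. So $\fL$ spans every tangent space of $O$.

\emph{Step 3: reachability.} Training preserves $q$ and the complement of $\cZ$, so $R(\theta)\subset O$. By the Chow--Rashevskii theorem and \eqref{eq:approx}, $R(\theta)$ is dense in $O$. Let $\theta'\in O$. Each $V_G$ is a difference of two fields of the form \eqref{eq:approx}, so the negatives of the training fields satisfy the spanning condition on $O$. By Krener's theorem, the set of points from which training reaches $\theta'$ has nonempty interior in $O$. This set meets $R(\theta)$, so $\theta'\in R(\theta)$. \qed

\subsection{Proofs of Propositions \ref{prop:conv} and \ref{prop:sparse} and Corollary \ref{cor:conv}}\label{app:examples}

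\begin{proof}[Proof of Proposition \ref{prop:conv}]
Assumption~\ref{ass} holds because $E_0=I$. Let $\mathcal E$ be the span of the $E_v$ with $v\in F$. We first show that $N\mathcal E\subset\mathcal E$ forces $N$ to be scalar.

Both $N$ and $NE_{e_l}$ lie in $\mathcal E$, so their entries have the form $N_{u',u}=a_{u'-u}$ and $(NE_{e_l})_{u',u}=b_{u'-u}$. The columns of $NE_{e_l}$ with $u_l=p$ vanish, so $b_v=0$ whenever $v_l\le0$. If $v_l<0$, write $v=u'-u$ with $u_l=p$. Then
\[
a_v=N_{u',u}=(NE_{e_l})_{u',u-e_l}=b_{v+e_l}=0 .
\]
The same argument with $-e_l$ gives $a_v=0$ when $v_l>0$. This holds for every $l$, so $N$ is scalar.

Now let $M\in\fs$, and suppose that $M_{i-1}=Q_{i-1}\otimes I$ with $Q_{i-1}$ symmetric, as is the case for $i=1$. Right multiplication by $M_{i-1}$ is a self-adjoint operator on $\cS_i$, so left multiplication by $M_i$ is one as well. Each channel block of $M_i$ maps $\mathcal E$ into itself and is thus scalar. So $M_i=Q_i\otimes I$, and self-adjointness says that $Q_i$ is symmetric. Conversely, all such tuples lie in $\fs$, and their charges are as stated.
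\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:conv}]
By Proposition~\ref{prop:conv}, the charges are spanned by the differences of the squared norms. For almost every $\theta$, a unique layer $j$ has the smallest norm. The level set of $\theta$ is then parameterized by $W_j\in\cS_j$ and the directions $W_i/\|W_i\|$ for $i\neq j$. It is connected because $\dim\cS_i\geq2$. Theorem~\ref{thm:reach} now gives the claim.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sparse}]
Let $M\in\fs$, and suppose that $(M_i)_{vu}\neq0$ with $u\neq v$. By Assumption~\ref{ass}, the unit $u$ has an incoming neighbor. For any such neighbor $x$, the $(v,x)$ entry of $D_i^M(e_ue_x^T)$ is $(M_i)_{vu}$. Hence $x$ is also an incoming neighbor of $v$. Self-adjointness, tested on $e_ue_x^T$ and $e_ve_x^T$, gives $(M_i)_{uv}=(M_i)_{vu}$. Exchanging $u$ and $v$, we see that they have the same incoming neighbors. The same argument with $D_{i+1}^M$ treats the outgoing neighbors. So each $M_i$ is symmetric and supported on pairs of twins. Conversely, every such tuple lies in $\fs$.
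\end{proof}

\subsection{Proof of Proposition \ref{prop:exotic}}\label{app:exotic}

Let the input space and the hidden space both be the space $\mathfrak g$ of real skew-symmetric matrices of size $2m+1$, with the Frobenius inner product. The parameters are $A,B\in\mathfrak g$. The first layer is $x\mapsto[A,x]$ and the second is $z\mapsto\ip{B}{z}$. The gradient field of $T_x=\ip{B}{[A,x]}$ is
\[
\dot A=[x,B],\qquad\dot B=[A,x].
\]
For $Z=A+\mathrm iB$, this is the Lax equation $\dot Z=-\mathrm i[x,Z]$, so the spectrum of $Z$ is conserved. The eigenvalues of $Z$ are $0,\pm\lambda_1,\dots,\pm\lambda_m$, where the $\lambda_l\in\mathbb C$ are arbitrary. The real and imaginary parts of $\Tr Z^2,\Tr Z^4,\dots,\Tr Z^{2m}$ are therefore $2m$ independent conservation laws.

The brackets of these fields span the fields $\dot Z=[y,Z]$ with $y\in\mathfrak g$. The adjoint representation of $\mathfrak g$ is absolutely irreducible. By Schur's lemma, a conserved quadratic form must therefore equal $\alpha\|A\|^2+\beta\ip AB+\gamma\|B\|^2$. Its derivative along the field above is $2(\alpha+\gamma)T_x$, so it is conserved exactly when $\alpha+\gamma=0$. \qed

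\subsection{Proof of Theorem \ref{thm:align}}\label{app:align}

We first compute the charges. In this appendix, let $\cJ=\{M:M=M^T,\ M\cS\subset\cS\}$. Suppose that left multiplication by a matrix $M$ is a self-adjoint operator on $\cS$. Then $M=MI\in\cS$ and $\|M\|_F^2=\ip{MI}{M}=\ip{I}{M^2}=\Tr M^2$, so $M$ is symmetric and lies in $\cJ$. Since $\cS^T=\cS$, right multiplication by $M$ is then also a self-adjoint operator on $\cS$. Induction over the layers gives $\fs=\cJ^{d-1}$.

Let $\cB$ be the matrix algebra generated by $\cJ$. It is closed under transposition, its symmetric elements form $\cJ$, and $\cB\cS\cB\subset\cS$. Let $\rho$ be the orthogonal projection of $\R^{k\times k}$ onto $\cB$. It commutes with transposition and satisfies $\rho(bWb')=b\rho(W)b'$ for $b,b'\in\cB$. If $P$ is positive definite, then so is $\rho(P)$, as one sees by pairing with the spectral projections of $\rho(P)$, which lie in $\cB$. We have
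\begin{equation}\label{eq:zero}
q(\theta)=0\iff\rho(W_iW_i^T)=\rho(W_{i+1}^TW_{i+1})\ \text{ for }1\le i\le d-1 .
\end{equation}

\noindent\textbf{(c) implies (b).} The symmetric elements of $\cS^{(1)}$ lie in $\cJ$, and they include the restrictions of $W_iW_i^T$ and $W_{i+1}^TW_{i+1}$ to $V_1$. By \eqref{eq:zero}, these restrictions are equal. Hence, on $V_1$, any basis of left singular vectors of $W_i$ is a basis of right singular vectors of $W_{i+1}$, and we can choose $U_0,U_1,\dots$ in turn. On each fixed singular subspace of $V_0$, the layers are multiples of orthogonal matrices, and we transport any orthonormal basis through them. Combining these bases aligns the network.

\medskip
\noindent\textbf{(b) implies (a).} For $\theta_n\in R(\theta)$, we have $q(\varepsilon_n\theta_n)=\varepsilon_n^2q(\theta)\to0$.

\medskip
\noindent\textbf{(a) implies (c).} Let $\theta^*\in\Theta^\circ$ satisfy $q(\theta^*)=0$. By Proposition~\ref{prop:noether}, there is a chart $\psi$, defined on a product of balls, with $\psi(0,0)=\theta^*$ and $q(\psi(c,z))=c$. The curve $\varepsilon^{-1}\psi(\varepsilon^2c,\varepsilon z)$, for $0<\varepsilon\le1$, passes through $\theta=\psi(c,z)$ and stays in its level set. By Theorem~\ref{thm:reach}, it lies in the closure of $R(\theta)$ for almost every $(c,z)$. So $\theta^*$ is a limit network for a set of initializations of positive measure, and it is aligned by (a).

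Let $W,W'\in\cS$ be invertible with $\rho(W^TW)=\rho(W'^TW')$. By \eqref{eq:zero}, the network with layers $W'^T,W,W^T,W,\dots$ has $q=0$, and so it is aligned. Thus, for invertible $W,W'\in\cS$,
\begin{equation}\label{eq:commute}
\rho(W^TW)=\rho(W'^TW')\quad\Longrightarrow\quad W^TW\text{ and }W'^TW'\text{ commute.}
\end{equation}

Suppose that $\rho(W^TW)=I$, and apply \eqref{eq:commute} to $Wb$ and $b$, where $b\in\cJ$ is positive definite. We find that $W^TW$ commutes with $b^2$, and hence with $\cB$. For a general invertible $W\in\cS$, apply this to $W\rho(W^TW)^{-1/2}$. It follows that $\rho(W^TW)^{-1}W^TW$ commutes with $\cB$. Differentiating at $W=I$ shows that
\[
Z+Z^T-\rho(Z+Z^T)\ \text{ commutes with }\cB\ \text{ for every }Z\in\cS .
\]
Let $p,p'\in\cB$ be orthogonal projections with $pp'=0$, and take $Z\in p\cS p'$. Multiplying the matrix above by $p$ on the left and by $p'$ on the right gives $Z-\rho(Z)=0$. Hence
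\begin{equation}\label{eq:corner}
p\cS p'\subset\cB .
\end{equation}
If $e\neq e'$ are minimal central projections of $\cB$, this gives $e\cS e'\subset e\cB e'=0$. Thus $\cS$ is the direct sum of the blocks $e\cS e$. There are two kinds of blocks.

Suppose that $e\cB\neq\R e$. Since $e\cB$ is generated by symmetric matrices, it contains an orthogonal projection $p$ with $p\neq0$ and $p'=e-p\neq0$. The algebra $e\cB$ is simple, so $e$ lies in the span of $\cB p\cB$ and in the span of $\cB p'\cB$. Hence $e\cS e$ lies in the span of $\cB p\cS p'\cB$. By \eqref{eq:corner}, $e\cS e=e\cB$, which is closed under multiplication.

Suppose that $e\cB=\R e$. If $W,W'\in e\cS e$ are invertible on the range of $e$ and have equal norms, then \eqref{eq:commute} applies to $W+I-e$ and $W'+I-e$. By scaling and continuity, all the matrices $W^TW$ with $W\in e\cS e$ commute. Decompose the range of $e$ into their joint eigenspaces $F_l$. On $F_l$ we have $W^TW=\lambda_l(W)I$, where the $\lambda_l$ are distinct quadratic forms.

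It remains to show that $W$ preserves each $F_l$. Write $W=W_++W_-$ for its symmetric and skew-symmetric parts. The matrices
\[
2W_+=(W+e)^T(W+e)-W^TW-e\qquad\text{and}\qquad2[W_+,W_-]=W^TW-WW^T
\]
act as scalars on each $F_l$. The first fact shows that the diagonal blocks of $[W_+,W_-]$ vanish, and the second that its other blocks vanish. So $W$ is normal and commutes with $W^TW$. For generic $W$ the numbers $\lambda_l(W)$ are distinct, so $W$ preserves each $F_l$. By continuity, this holds for all $W\in e\cS e$. Hence $e\cS e$ has fixed singular subspaces.

Taking $\cS^{(1)}$ to be the sum of the blocks of the first kind and $\cS^{(0)}$ the sum of the others proves (c). \qed

\end{document}
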